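# Why do Heavy Tails Improve the Maximum ℓ₁-Margin Classifier?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with small steps converges to the maximum $\ell_1$-margin classifier. When the dimension $d$ is much larger than the sample size $n$, tight rates for this classifier are known only for Gaussian features. They are slow: about $n^{-1/3}$ for clean labels and $1/\sqrt{\log(d/n)}$ for noisy ones. We ask whether these rates survive under other distributions, and find that the answer depends on the largest irrelevant feature of a typical example. When this maximum is small, the Gaussian rates are universal, and we obtain their exact constants under a finite-moment condition. When it is large, the classifier fits each hard example with that example's largest feature. For a single relevant feature and power-law tails, we show that the error can then fall to nearly $n^{-1/2}$, even with label noise.

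## 1 Introduction

Boosting is often run long after it fits its training data. With vanishing step sizes, AdaBoost and related coordinate descent methods converge to the linear classifier of largest $\ell_1$-margin (Rosset et al., 2004; Telgarsky, 2013). Since the $\ell_1$ norm promotes sparsity, one might expect this classifier to learn a sparse target quickly.

For Gaussian features it does not. Chinot et al. (2022) bounded the error by roughly $n^{-1/3}$. Stojanovic et al. (2022) showed that this rate is tight, even when one feature determines the label, and that label noise slows it to $1/\sqrt{\log(d/n)}$. Both tight results rest on Gaussian comparison inequalities. It has remained open whether the slow rates are a property of the classifier or of the Gaussian distribution. In the related regression problem, simulations suggest that the distribution makes little difference (Wang et al., 2022; Su et al., 2026).

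We answer this question for independent, symmetric irrelevant features. The classifier uses these features to raise the margins of hard examples, and it has two ways to do so. It can use features that are weakly correlated with all the hard examples at once. Raising $k$ margins in this way costs about $\sqrt{k/\log d}$ in $\ell_1$ norm. Alternatively, it can give each hard example a private feature, namely that example's largest one. If this maximum has size $M$, the cost is about $k/M$.

The first mechanism obeys the central limit theorem, so its effect is universal. The second obeys extreme value theory and takes over when $M$ exceeds roughly $\sqrt k$. It needs smaller weights, which disturb test predictions less.

**Contributions.** We describe the model in Section 2 and recall the extreme value theory we need in Section 3. We then treat clean labels (Section 4) and noisy labels (Section 5).

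- For light tails, we prove that both Gaussian rates are universal and give their exact constants (Theorems 1 and 4). Finitely many moments suffice.
- For one relevant feature and tail index at least eight, we prove exact asymptotics that are polynomially faster than the Gaussian lower bounds (Theorems 2 and 5). These also show that our moment conditions have the optimal exponents.
- We show that learning fails once $M$ is polynomially larger than $n$ (Theorem 3). Section 6 assembles the resulting phase diagram.

## 2 Our learning setup

An instance is $x=(z,\xi)$. The relevant part $z$ lies in $\mathbb R^s$, where $s$ is fixed. The irrelevant part $\xi\in\mathbb R^d$ is independent of $(z,y)$. Its coordinates are independent copies of a symmetric variable $X$ with $\mathbb EX^2=1$.

The label $y$ is $\operatorname{sign}(w^*\cdot z)$ for a unit vector $w^*$, flipped independently with probability $\sigma\in[0,1/2)$. The laws of $X$ and $(z,y)$ do not depend on $n$. We write $\zeta=yz$ and $T=w^*\cdot\zeta$.

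**Assumption 1 (Regular boundary).** Write $z=aw^*+z'$ with $z'\perp w^*$. The vector $z$ has an even density $f(a,z')$. For some $p_0>3$ we have $\mathbb E\|z\|_2^{p_0}<\infty$ and, for all $a$,
$$\int(1+\|z'\|_2)^{p_0}f(a,z')\,dz'\le C,\qquad \int(1+\|z'\|_2)^{p_0}|f(a,z')-f(0,z')|\,dz'\le C|a|.$$
Moreover, $\kappa:=2\int f(0,z')\,dz'>0$.

We make this assumption throughout. It covers independent Gaussian, Laplace or uniform coordinates, and Student coordinates with more than three degrees of freedom. The constant $\kappa$ is the density of $|w^*\cdot z|$ at zero.

**The maximum ℓ₁-margin classifier.** Given $n$ independent examples, put $A_{ij}=y_i\xi_{ij}$ and $b_i(w)=1-w\cdot\zeta_i$. The classifier $\hat\theta=(\hat w,\hat u)$ solves
$$\min\ \|w\|_1+\|u\|_1\quad\text{subject to}\quad Au\ge b(w).\tag{1}$$
By symmetry, $A$ has i.i.d. entries distributed as $X$ and is independent of the $\zeta_i$. As in earlier work, we measure error against the clean label:
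$$\mathbf{err}(\theta)=\Pr\big(\operatorname{sign}(\theta\cdot x)\ne\operatorname{sign}(w^*\cdot z)\big).$$

Our results hold simultaneously for all solutions of (1). We write $\simeq$ when a ratio tends to one in probability, and "with high probability" means with probability tending to one. The number $\varepsilon>0$ is an arbitrary small constant.

**Why are margin bounds not enough?** Margin bounds give no lower bound on the error. They also deteriorate as the features take larger values, whereas we want to show that large values can help. We therefore study the solution of (1) directly.

## 3 Basics of extreme value theory

**Definition 1.** The variable $X$ has *tail index* $\alpha$ if $\Pr(|X|>ax)/\Pr(|X|>x)\to a^{-\alpha}$ as $x\to\infty$, for every $a>0$. Its *tail function* is $U(y)=\inf\{x:\Pr(|X|>x)\le1/y\}$.

These distributions form the Fréchet domain of attraction, which includes the Pareto and Student families. We set
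$$M=U(d),\qquad \Gamma_j=\Gamma(1+j/\alpha).$$
Thus $M$ is the typical size of the largest irrelevant feature of one example.

**Fact 1** (see de Haan and Ferreira, 2006). Suppose $X$ has tail index $\alpha$.

1. As $y\to\infty$, we have $y\Pr(|X|>U(y))\to1$ and $U(y)=y^{1/\alpha+o(1)}$.
2. (Potter's bounds.) For all sufficiently large $x$ and all $x'\ge x$,
$$\tfrac12(x'/x)^{\alpha-1}\le\frac{\Pr(|X|>x)}{\Pr(|X|>x')}\le2(x'/x)^{\alpha+1}.$$
3. Divided by $M$, the two largest of $d$ independent copies of $|X|$ converge jointly in law to $\big(E_1^{-1/\alpha},(E_1+E_2)^{-1/\alpha}\big)$, where $E_1,E_2$ are independent standard exponentials.

## 4 Analysis of clean labels

### 4.1 Light tails

We begin with the case where most examples have no very large feature.

**Theorem 1 (Universality).** Let $\sigma=0$ and $\mathbb E|X|^p<\infty$. If $d\ge n^{1+\varepsilon}$ and $d^{1/p}\le n^{1/3-\varepsilon}$, then
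$$\mathbf{err}(\hat\theta)\simeq\frac1{\sqrt{6\pi}}\left(\frac{24\,\kappa^2\,\|w^*\|_1^2}{n\sqrt{\log(d/n^{2/3})}}\right)^{1/3}.$$

The law of $X$ does not appear in this formula, and the relevant features enter only through $\kappa$. If $X$ has all moments, the theorem covers every polynomial dimension $d\ge n^{1+\varepsilon}$. It allows discrete irrelevant features, such as random signs.

### 4.2 Heavy tails

In Theorem 1, about $n^{2/3}$ examples need help from irrelevant features. The comparison in the introduction therefore predicts a change at $M\approx n^{1/3}$.

**Theorem 2 (Heavy tails help).** Let $\sigma=0$ and $s=1$, and let $X$ have tail index $\alpha\ge8$. If $n^{1/3+\varepsilon}\le M\le n^{1-\varepsilon}$, then
$$\mathbf{err}(\hat\theta)\simeq\sqrt{\frac{\Gamma_2}{6\pi}}\left(\frac{2\kappa}{\Gamma_1}\right)^{3/4}(nM)^{-1/4}.$$

This has three consequences. First, the Gaussian lower bound fails by a polynomial factor, although the features are independent and have more than seven moments. Second, adding irrelevant features lowers the error polynomially in $d$. Third, taking $\alpha$ slightly above $p$ shows that the exponent $1/3$ in the hypothesis of Theorem 1 cannot be increased for any $p\ge8$.

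The benefit ends when private features become cheaper than the relevant one.

**Theorem 3 (Collapse).** Let $s=1$ and $\sigma\in[0,1/2)$, and let $X$ have tail index $\alpha\ge8$. If $n^{1+\varepsilon}\le M\le n^{O(1)}$, then with high probability $\hat w=0$ and $\mathbf{err}(\hat\theta)\ge1/2$.

## 5 Analysis of noisy labels

With label noise, a constant fraction of the examples is hard. The transition accordingly moves to $M\approx n^{1/2}$.

### 5.1 Light tails

Let $r_2>0$ be the minimizer of the squared hinge risk $\mathbb E(1-rT)_+^2$.

**Theorem 4 (Universality).** Let $\sigma>0$, let $z$ be rotation invariant, and let $\mathbb E|X|^p<\infty$. If $d\ge n^{1+\varepsilon}$ and $d^{1/p}\le n^{1/2-\varepsilon}$, then
$$\mathbf{err}(\hat\theta)\simeq\frac{\kappa}{r_2\sqrt{2\pi}}\sqrt{\frac{\mathbb E[(1-r_2T)^2\mid r_2T<1]}{\log(d/n)}}.$$

Rotation invariance is automatic when $s=1$. Its role is to align the minimizer of the squared hinge risk with $w^*$.

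### 5.2 Heavy tails

Suppose that the hinge risk $\mathbb E(1-rT)_+$ has a unique minimizer $r_1>0$. This holds, for example, when $z$ has a positive density.

**Theorem 5 (Heavy tails help).** Let $\sigma>0$, $s=1$ and $\mathbb Ez^6<\infty$, and let $X$ have tail index $\alpha\ge8$. If $n^{1/2+\varepsilon}\le M\le n^{1-\varepsilon}$, then
$$\mathbf{err}(\hat\theta)\simeq\frac{\kappa}{r_1\sqrt{2\pi}}\sqrt{\Gamma_2\,\mathbb E(1-r_1T)_+^2}\;\frac{\sqrt n}{M}.$$

The classifier fits every flipped label and still converges at a polynomial rate. The tails also change the loss that it implicitly minimizes on the relevant features, from the squared hinge to the hinge.

## 6 Implications

Suppose all features are i.i.d. unit-variance Student variables with $\alpha\ge8$ degrees of freedom, and one of them is relevant. Let $d=\lfloor n^{\alpha\mu}\rfloor$ with $\alpha\mu>1$, so that $M\asymp n^\mu$. Our theorems give the following orders for the error.

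| | $\mu<1/3$ | $1/3<\mu<1/2$ | $1/2<\mu<1$ | $\mu>1$ |
|---|---|---|---|---|
| Clean labels | $n^{-1/3}(\log n)^{-1/6}$ | $n^{-(1+\mu)/4}$ | $n^{-(1+\mu)/4}$ | $1/2$ |
| Noisy labels | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ | $n^{1/2-\mu}$ | $1/2$ |

Clipping the irrelevant features at a fixed level and standardizing them returns the problem to the first column. This preprocessing restores learning when $\mu>1$, but it costs a polynomial factor in the ranges of Theorems 2 and 5.

## 7 Discussion

The closest work is Stojanovic et al. (2022), whose two Gaussian rates we extend. Our expansion around a Gaussian quantile follows the calculations there and in Wang et al. (2022). Chinot et al. (2022) allow non-Gaussian features with about $\log d$ moments, but prove only upper bounds on the error. For $d$ proportional to $n$, Liang and Sur (2022) obtain precise $\ell_1$ asymptotics, and Montanari et al. (2023) prove universality for the $\ell_2$ margin.

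In regression, Barzilai and Shamir (2026) and Adamczak et al. (2026) study interpolation in non-Euclidean norms. The former show that $\ell_1$ interpolation can fail for sub-Gaussian inputs. Shamir (2022) showed that irrelevant features induce a squared hinge loss for the $\ell_2$ margin.

Our proofs use several known ideas. Splitting a vector into large and small coordinates before comparing with a Gaussian matrix follows Oymak and Tropp (2018); see also Han and Shen (2023). Our interpolation argument is of the kind used by Carmona and Hu (2006). Naszódi (2019) applies the $\varepsilon$-net theorem to random polytopes, and leave-one-out duality is classical for support vector machines (Vapnik and Chapelle, 2000). The main new step for heavy tails is inequality (8), which bounds the weight on an example's private features by its leave-one-out loss.

Some cases remain open. We keep $s$ fixed, whereas the Gaussian results allow it to grow, and we assume independent symmetric irrelevant features. Our heavy-tail theorems require $s=1$ and $\alpha\ge8$. We do not treat the boundaries between regimes.

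---

# Appendices

- Appendix A lists the cited tools and converts weights into test error.
- Appendix B proves the light-tail results, Theorems 1 and 4.
- Appendix C proves the heavy-tail results, Theorems 2, 3 and 5.

## A Preliminaries

Constants $c,C>0$ may depend on the fixed distributions and exponents. We write $O_*(x)$ for a quantity that is $O(xn^{-c})$ for some $c>0$. Asymptotic statements about random quantities hold in probability. The variable $G$ and the vectors $g,h$ are independent standard Gaussians. The columns of $A$ are $a_j$ and its rows are $a^i$.

Besides standard concentration inequalities, we use the following results.

- **Gordon (1988).** Let $\mathbf G$ be a standard Gaussian matrix, let $\mathcal X,\mathcal Y$ be compact subsets of Euclidean unit balls, and let $\psi$ be continuous. Then
$$\mathbb E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big[y^\top\mathbf Gx+\psi(x,y)\big]\ge\mathbb E\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big[\|x\|_2\,h\cdot y+\|y\|_2\,g\cdot x+\psi(x,y)\big]-1.$$
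- **The $\varepsilon$-net theorem (Blumer et al., 1989).** Consider a class of VC dimension $O(m)$ and $d\ge2$ i.i.d. points. With probability at least $1-e^{-m}$, every set in the class of measure at least $Cm\log d/d$ contains one of the points.
- **Rosenthal and Fuk–Nagaev (see Nagaev, 1979).** If $\mathbb E|X|^q<\infty$ with $q\ge2$, then $\mathbb E|u\cdot\xi|^q\le C\|u\|_2^q$ and
$$\Pr(|u\cdot\xi|>x)\le C\|u\|_q^q\,x^{-q}+2e^{-cx^2/\|u\|_2^2}.$$
- **Latała (2005).** An $m\times m$ matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt m)$.

**Lemma 1.** Let $w=rw^*+v$ with $r>0$ and $v\perp w^*$, and let $\rho=\|u\|_2$. If $\rho/r\to0$ and $\|v\|_2+\|u\|_\infty=o(\rho)$, then
$$\mathbf{err}(w,u)=(1+o(1))\frac{\kappa\rho}{r\sqrt{2\pi}}.$$

*Proof.* By symmetry and a change of variables,
$$\mathbf{err}(w,u)=\frac{2\rho}r\int_0^\infty\!\!\int\Pr\Big(\frac{v\cdot z'+u\cdot\xi}\rho<-x\Big)f(\rho x/r,z')\,dz'\,dx.$$
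Lindeberg's theorem gives $u\cdot\xi/\rho\to G$ in law. By Assumption 1, the inner integral tends to $\frac\kappa2\Pr(G<-x)$. By Chebyshev's inequality, it is at most $C\min(1,x^{-2})$. Dominated convergence finishes the proof. ∎

## B Proofs for light tails

### B.1 Scales

If $\sigma=0$, define positive numbers $t,r_0,k,B$ by
$$r_0^3=\frac{n\kappa}{12t^2\|w^*\|_1^2},\qquad k=\frac{n\kappa}{r_0},\qquad d\Pr(|G|>t)=k,\qquad B^2=\frac k3.$$
These equations have a unique solution because $k$ increases with $t$.

If $\sigma>0$, put $r_0=r_2$, $k=n\Pr(r_0T<1)$ and $B^2=n\mathbb E(1-r_0T)_+^2$. Define $t$ by the same equation $d\Pr(|G|>t)=k$.

In both cases, $t^2\simeq2\log(d/k)\asymp\log n$, $B\asymp\sqrt k$ and $d^{1/p}\le C\sqrt k\,n^{-\varepsilon}$. Gaussian tail asymptotics give
$$d\,\mathbb E(|G|-t)_+\simeq k/t,\qquad d\,\mathbb E(|G|-t)_+^2\simeq2k/t^2.\tag{2}$$
Let $w_0=r_0w^*$ and $\rho_0=\sqrt2B/(t\sqrt k)$. For $w=rw^*+v$ with $v\perp w^*$, put $\Delta(w)^2=(r/r_0-1)^2+\|v\|_2^2$.

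**Proposition 1.** Under the hypotheses of Theorem 1 or Theorem 4,
$$\Delta(\hat w)=o(\rho_0),\qquad\|\hat u\|_\infty=o(\rho_0),\qquad\|\hat u\|_2\simeq\rho_0.$$

Both theorems follow by substituting $r_0$ and $\rho_0$ into Lemma 1. To prove the proposition, set
$$\omega=n^{\varepsilon/20},\qquad\tau=\sqrt k/\omega^{14},\qquad\delta=\omega^2/\sqrt k.$$

Call a row or column of $A$ *good* if none of its entries exceeds $\tau$ in modulus. Markov's inequality gives $d\Pr(|X|>\tau)=O_*(1)$. Hence each row and each column is good with probability $1-O_*(1)$.

Given the set of good rows, their entries are i.i.d. copies of $\tilde X$, which is $X$ conditioned on $|X|\le\tau$. The same holds for good columns. The variance of $\tilde X$ is $1-O_*(1)$, and we normalize it to one. This rescales $u$ by a factor $1+O_*(1)$, which the error terms below absorb.

A vector is *flat* if it has Euclidean norm at most one, at most $k\omega$ nonzero entries, and sup norm at most $\delta$. For any vector $x$, let $x^\sharp$ keep the entries of modulus above $\delta$, and let $x^\flat=x-x^\sharp$.

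If $\|x\|_2\le1$, then $x^\sharp$ has at most $k/\omega^4$ nonzero entries. The possible $x^\sharp$ therefore admit an $n^{-C}$-net, preserving supports, of size at most
$$\exp(C'k\log n/\omega^4).\tag{3}$$

### B.2 A comparison inequality

**Lemma 2.** Let $A'$ be a matrix of dimensions polynomial in $n$, with independent symmetric entries of variance one bounded by $2\tau$. Let $\mathcal X,\mathcal Y$ be compact sets of flat vectors, and let $\psi$ be linear with polynomially bounded coefficients. With probability at least $1-e^{-k/\omega^2}$,
$$\min_{\mathcal X}\max_{\mathcal Y}\big[y^\top A'x+\psi\big]\ge\mathbb E\min_{\mathcal X}\max_{\mathcal Y}\big[\|x\|_2\,h\cdot y+\|y\|_2\,g\cdot x+\psi\big]-\frac{2\sqrt k}\omega.$$

*Proof.* Replace both sets by $n^{-C}$-nets. This changes each side by at most one and gives $\log(|\mathcal X||\mathcal Y|)\le k\omega^2$.

Write $H(x,y)=y^\top A'x+\psi(x,y)$, and let $F(A')$ be its min–max value. With $\beta=\sqrt k\,\omega^4$ and $a=\sqrt k/\omega$, define
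$$L_x=\frac1\beta\log\sum_ye^{\beta H(x,y)},\qquad F_\beta=-\frac1\beta\log\sum_xe^{-\beta L_x},\qquad\Psi=e^{-aF_\beta}.$$
Then $|F_\beta-F|\le\sqrt k/\omega^2$.

Let $\langle\cdot\rangle$ denote the average in which $x$ has weight proportional to $e^{-\beta L_x}$, and $y$ given $x$ has weight proportional to $e^{\beta H}$. Differentiation and Hölder's inequality give $|\partial_{ij}^\ell F_\beta|\le C\beta^{\ell-1}\langle|y_ix_j|^\ell\rangle$ for $\ell=1,2,3$. Since $a\le\beta$,
$$|\partial_{ij}^3\Psi|\le Ca\beta^2\,\Psi\,\langle|y_ix_j|^3\rangle.$$
Changing one matrix entry by $O(\tau)$ changes the right side by a bounded factor, because $\beta\delta^2\tau\le1$.

Now evaluate $\Psi$ at $\sqrt\nu A'+\sqrt{1-\nu}\,\mathbf G$. Gaussian integration by parts gives
$$\frac d{d\nu}\mathbb E\Psi=\frac12\sum_{i,j}\mathbb E\big[\nu^{-1/2}A'_{ij}\,\partial_{ij}\Psi-\partial_{ij}^2\Psi\big].$$
Expand each summand in $A'_{ij}$ around zero. The terms with at most two derivatives cancel. Since $\mathbb E|A'_{ij}|^3\le2\tau$, the remainder is at most $C\tau a\beta^2\,\mathbb E[\Psi\langle|y_ix_j|^3\rangle]$. Using $\sum_{i,j}|y_ix_j|^3\le\delta^2$, we obtain
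$$\Big|\frac d{d\nu}\log\mathbb E\Psi\Big|\le Ca\beta^2\delta^2\tau=Ca\sqrt k/\omega^2.$$

The function $F$ is 1-Lipschitz in Frobenius norm. Gaussian concentration therefore yields
$$\log\mathbb Ee^{-aF(A')}\le-a\,\mathbb EF(\mathbf G)+a^2/2+Ca\sqrt k/\omega^2.$$
Markov's inequality and Gordon's inequality complete the proof. ∎

### B.3 The relevant features

Define the neighborhood
$$\mathcal N=\{(rw^*+v,u):\ r_0/2\le r\le2r_0,\ v\perp w^*,\ \|v\|_2\le1,\ \|u\|_2\le1/2\}.$$
For a symmetric variable $W$ independent of $\zeta$, let
$$Q(w,W)=n\,\mathbb E(1-w\cdot\zeta+W)_+^2.$$
We will use $W_u=\sum_ju_j^\sharp\tilde X_j+\|u^\flat\|_2G$, which has variance $\|u\|_2^2$.

**Lemma 3.** The following hold uniformly on $\mathcal N$.

(i) There is $\chi=\chi(w,u)\ge c$, tending to one as $\Delta(w)+\|u\|_2\to0$, such that
$$t\|w\|_1+\sqrt{Q(w,W_u)}\ge t\|w_0\|_1+B+cB\Delta(w)^2+\frac{\chi k\|u\|_2^2}{2B}-O_*(\sqrt k).$$

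(ii) As $\rho\to0$, we have $Q(w_0,\rho G)\le B^2+(1+o(1))k\rho^2+O_*(k)$.

(iii) Restricting the expectation in $Q(w,W_u)$ to the event $\{r_0T\le\sqrt\omega,\ 1-w\cdot\zeta+W_u\le\omega\}$ changes it by $O_*(k)$.

*Proof.* Let $q=\min(p,p_0)$. The hypotheses on $d$ force $q>3$ for clean labels and $q>2$ for noisy labels. Rosenthal's inequality gives $\mathbb E|W_u|^q\le C\|u\|_2^q$.

*Clean labels.* Here
$$Q(w,W)=\frac{2n}r\int_0^\infty\!\!\int\mathbb E(1-x-v\cdot z'+W)_+^2\,f(x/r,z')\,dz'\,dx.$$
Put $Y=2+\|z'\|_2+|W|$. The squared term vanishes unless $Y>1+x$, so it is at most $Y^q(1+x)^{2-q}$. On the event removed in (iii), it also vanishes unless $Y>\sqrt\omega/2$. There it is at most $CY^q(1+x)^{-(q-1)/2}\omega^{-(q-3)/4}$, and integrating this bound proves (iii).

By Assumption 1, replacing $f(x/r,\cdot)$ by $f(0,\cdot)$ changes $Q$ by at most
$$Ck\int_0^\infty(1+x)^{2-q}\min(1,x/r)\,dx=O_*(k).$$
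Let $Z$ be an independent vector with the even density $2f(0,\cdot)/\kappa$, and put $W'=W-v\cdot Z$. Since $W'$ is symmetric,
$$Q(w,W)+O_*(k)=\frac{n\kappa}{3r}\mathbb E(1+W')_+^3=\frac{B^2r_0}r\Big(1+3\mathbb EW'^2+\tfrac12\mathbb E(|W'|-1)_+^3\Big).$$
This proves (ii).

For (i), write $\varrho=r/r_0$. The definition of $r_0$ gives $t\|w_0\|_1=B/2$, so $t\|w\|_1\ge B\varrho/2-t\sqrt s$. We also have
$$\mathbb EW'^2\ge\|u\|_2^2+c\|v\|_2^2,\qquad\varrho/2+\varrho^{-1/2}\ge3/2+c(\varrho-1)^2.$$
Part (i) now follows from $\sqrt{1+x}=1+x/(1+\sqrt{1+x})$ and $k/(2B)=3B/2$.

*Noisy labels.* Given $z$, the event $w\cdot\zeta\le0$ has probability at least $\sigma$. Thus the Hessian of $Q(w,0)$ is at least $2n\sigma\,\mathbb Ezz^\top$. By rotation invariance, the unique minimizer is $w_0$. Hence $Q(w,0)\ge B^2+cn\Delta(w)^2$.

For real $b$ and $x$, the quantity $\frac12[(b+x)_+^2+(b-x)_+^2]-b_+^2$ lies in $[0,x^2]$. It equals $x^2$ if $b\ge|x|$, is at least $x^2/2$ if $b\ge0$, and vanishes if $b\le-|x|$. It follows that $Q(w,W_u)-Q(w,0)\ge cn\|u\|_2^2$. With the $q$th moment bound, the same facts show that this difference is $(1+o(1))k\|u\|_2^2$ as $\Delta(w)+\|u\|_2\to0$.

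Since $t\|w\|_1=O(t)$, writing $\sqrt Q-B=(Q-B^2)/(\sqrt Q+B)$ proves (i). The same expansion with $W=\rho G$ proves (ii). Part (iii) follows from Markov's inequality with $q$th moments. ∎

### B.4 Matching bounds on the norm

**Lemma 4.** With high probability, there is a feasible point $(w_0,u_0)\in\mathcal N$ with
$$t\|u_0\|_1\le B-(1-o(1))B/t^2.$$

*Proof.* Fix $\eta\in(0,1)$ and put
$$R=\frac Bt\Big(1-\frac{1-\eta}{t^2}\Big),\qquad\rho_1=(1+\eta/4)\rho_0,\qquad b=b(w_0),\qquad I=\{i:b_i\ge-\log n\}.$$
With high probability, $|I|\le Ck\log n$. Also $n\mathbb E(b_1+G)_+^3\le Ck$, so $\|b_+\|_3^3=O(k)$. The von Bahr–Esseen inequality with exponent $3/2$ shows that $\sum_i\mathbb E_G(b_i+\rho_1G)_+^2$ is within $O(k^{2/3})$ of its mean. By Lemma 3(ii),
$$\Big(\sum_i\mathbb E_G(b_i+\rho_1G)_+^2\Big)^{1/2}\le B+\big((1+\eta/4)^2+o(1)\big)B/t^2.\tag{4}$$

Condition on $b$ and on the set of good columns. For now we use only these $(1-o(1))d$ columns. Let $\mathcal U$ be the set of flat $u$ with $\|u\|_1\le R$ and $\|u\|_2\le1/4$. We claim that, with high probability, every nonnegative $\lambda$ in the unit ball of $\mathbb R^I$ satisfies
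$$\max_{u\in\mathcal U}\lambda\cdot(Au-b)\ge-O_*(\sqrt k).\tag{5}$$

Fix $\lambda^\sharp$ in the net (3), and condition on the rows in its support. Hölder's inequality gives
$$\lambda^\sharp\cdot b\le(k/\omega^4)^{1/6}\|b_+\|_3=O_*(\sqrt k).$$
Apply Lemma 2 to the transpose of the remaining rows of $I$, with $x=\lambda^\flat$, $y=u$ and $\psi=u\cdot A^\top\lambda^\sharp-\lambda^\flat\cdot b$.

To bound the Gaussian expectation, choose $u(h)$ proportional to $\operatorname{sign}(h_j)(|h_j|-t)_+$, with $\ell_1$ norm $R$. By (2) and Bernstein's inequality, there is a symmetric event of probability $1-O(1/n)$ on which $u(h)\in\mathcal U$ and
$$\|u(h)\|_2\le\rho_1,\qquad h\cdot u(h)=tR+(2+o(1))R/t=B+(1+\eta+o(1))B/t^2.$$
Set $u(h)=0$ off this event. Since $u(h)$ is odd in $h$, the term $u(h)\cdot A^\top\lambda^\sharp$ has mean zero. Minimizing over $\lambda^\flat$ shows that the Gaussian expectation is at least
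$$-\mathbb E\Big(\big\|(b-\|u(h)\|_2\,g)_+\big\|_2-h\cdot u(h)\Big)_+.$$
On the event above, (4) shows that the mean of the norm over $g$ is at most $h\cdot u(h)$. Its variance over $g$ is at most one. The last display is therefore at least $-O(1)$, and a union bound over (3) proves (5).

By the minimax theorem, some $u\in\operatorname{conv}\mathcal U$ has $\|(b_I-A_Iu)_+\|_2=O_*(\sqrt k)$. Choose it as a function of $A_I$. It is then independent of the other rows, and $\tau\|u\|_\infty\le\omega^{-12}$. Bernstein's inequality gives $|a^i\cdot u|\le\log n$ for all $i\notin I$, with high probability. Thus the full residual $e=(b-Au)_+$ has norm $O_*(\sqrt k)$.

It remains to remove this residual, for which we use the whole matrix. The Paley–Zygmund and Rosenthal inequalities give $\Pr(|a_j\cdot\lambda|\ge1/2)\ge c$ for every unit $\lambda$. Since $d/n\to\infty$, VC uniform convergence gives $AA^\top\succeq cd\,\mathrm{Id}$ with high probability. The least-squares solution of $Au'=e$ then satisfies
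$$\|u'\|_1\le\sqrt d\,\|u'\|_2\le C\|e\|_2.$$
Take $u_0=u+u'$ and let $\eta$ tend to zero slowly. ∎

**Lemma 5.** With high probability, every feasible $(w,u)\in\mathcal N$ with $\|u\|_1\le\sqrt k$ satisfies
$$\sqrt{Q(w,W_u)}\le t\|u\|_1+(1+o(1))\frac{\sqrt{2k}}t\|u^\flat\|_2+O_*(\sqrt k).$$

*Proof.* Keep only the constraints in the set $I$ of good rows with $r_0T_i\le\sqrt\omega$. With high probability, $|I|\le Ck\sqrt\omega$ and $\max_i\|\zeta_i\|_2\le n$.

*Making $u^\flat$ flat.* Put $\delta_0=(k\omega)^{-1/2}$. Allow the coordinates of modulus at most $\delta_0$ to vary, preserving their signs, this bound, $A_Iu$ and $\|u\|_1$. At an extreme point of the resulting polytope, at most $|I|+1$ of them have modulus strictly between $0$ and $\delta_0$. The support of $u$ then has size at most $\sqrt k/\delta_0+|I|+1\le k\omega$.

This operation leaves $u^\sharp$ fixed and changes $\|u^\flat\|_2^2$ by at most $\delta_0\sqrt k=\omega^{-1/2}$. The derivative of $Q$ with respect to $\|u^\flat\|_2^2$ is $n\Pr(1-w\cdot\zeta+W_u>0)\le Ck$. Both sides of the claim therefore change by $O_*(\sqrt k)$, and we may assume that $u^\flat$ is flat.

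*Comparison.* Fix $w$ and $u^\sharp$ in $n^{-C}$-nets, an integer $R\le\sqrt k+1$, and $\rho\le1$ in a grid of spacing $1/n$. The number of choices still obeys (3). Put $b'=b(w)-Au^\sharp$, restricted to $I$.

Let $\mathcal X$ consist of the flat vectors $x$ supported away from $u^\sharp$ with $\|x\|_1\le R$ and $|\|x\|_2-\rho|\le1/n$. Let $\mathcal Y$ consist of the nonnegative flat vectors in $\mathbb R^I$. If these net values approximate a feasible point, then
$$\min_{x\in\mathcal X}\max_{\lambda\in\mathcal Y}\lambda\cdot(b'-A_Ix)\le1.$$

Condition on $I$ and $b'$, and apply Lemma 2. Let $\phi(x)=x\mathbf 1\{0<x\le\omega\}$. In the Gaussian problem, choose the unit vector $\lambda$ along $\phi(b'+\rho h)$ if that vector has norm at least $\sqrt k/\omega$. Otherwise choose $\lambda=0$. In either case $\lambda\in\mathcal Y$. Since $|g\cdot x|\le t\|x\|_1+\|x\|_2\|(|g|-t)_+\|_2$, equation (2) gives
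$$\mathbb E_h\|\phi(b'+\rho h)\|_2\le tR+(1+o(1))\sqrt{2k}\,\rho/t+O_*(\sqrt k).\tag{6}$$

*Averaging over the rows.* The variables $Y_i=\mathbf 1\{i\in I\}\,\mathbb E_h\phi(b'_i+\rho h_i)^2$ are i.i.d. and lie in $[0,\omega^2]$. By Lemma 3(iii), their sum has mean $Q(w,W_u)+O_*(k)=O(k)$. Bernstein's inequality shows that it falls below its mean by more than $k\omega^{-1/4}$ with probability at most $\exp(-ck/\omega^{5/2})$.

Given the rows, $\|\phi(b'+\rho h)\|_2^2$ has mean $\sum_iY_i$ and variance at most $\omega^2\sum_iY_i$. Hence the left side of (6) is at least $(\sum_iY_i)^{1/2}-\omega$. Both failure probabilities are small enough for a union bound over (3). ∎

*Proof of Proposition 1.* Let $\mathcal S$ be the set of feasible points whose objective is at most that of $(w_0,u_0)$. It is convex and contains all solutions. Its points satisfy $\|u\|_1\le C\sqrt k/t$.

For $(w,u)\in\mathcal S\cap\mathcal N$, put $q_\sharp=\|u^\sharp\|_2/\rho_0$ and $q_\flat=\|u^\flat\|_2/\rho_0$. Combine Lemmas 3(i), 4 and 5, and divide by $B/t^2$:
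$$ct^2\Delta(w)^2+\chi(q_\sharp^2+q_\flat^2)-(2+o(1))q_\flat+1\le o(1).$$
Since $\chi\ge c$, we have $\Delta(w)+\|u\|_2=O(1/t)$. Hence $\chi\to1$, and
$$ct^2\Delta(w)^2+q_\sharp^2+(q_\flat-1)^2\le o(1).$$
In particular, $\mathcal S$ avoids the boundary of $\mathcal N$. It is convex and meets $\mathcal N$, so it lies inside $\mathcal N$. The last display therefore holds for every solution. Finally, $\|u\|_\infty\le\delta+q_\sharp\rho_0=o(\rho_0)$. ∎

## C Proofs for heavy tails

### C.1 A reduced problem

We take $s=1$ and $w^*=1$. Under Theorem 2, put
$$r_0=\sqrt{n\kappa\Gamma_1/(2M)},\qquad I=\{i:r_0T_i\le4\}.$$
Then $m=|I|\simeq4n\kappa/r_0\asymp\sqrt{nM}$. Under Theorem 5, put $r_0=r_1$, $I=\{1,\dots,n\}$ and $m=n$. In both cases $m/M^2\le Cn^{-\varepsilon}$.

**Proposition 2.** Under the hypotheses of Theorem 2 or Theorem 5,
$$\hat w\simeq r_0,\qquad\|\hat u\|_2^2\simeq\frac{n\Gamma_2}{M^2}\mathbb E(1-r_0T)_+^2,\qquad\|\hat u\|_\infty=o(\|\hat u\|_2).$$

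Both theorems then follow from Lemma 1. For Theorem 2, use $\mathbb E(1-r_0T)_+^2\simeq\kappa/(3r_0)$.

Condition on $I$. Until the last step of the proof, $A$ contains only the rows in $I$. We study the problem
$$V=\min\{w+\|u\|_1:\ Au\ge b(w),\ r_0/2\le w\le2r_0\}\tag{$\mathrm P_m$}$$
and write $(\hat w,\hat u)$ for any of its solutions. Its rows are i.i.d., and $r_0T_i$ has bounded sixth moment.

We redefine $\omega=n^{\varepsilon/2}$ and $\tau=U(d/(m\omega))$. Let $N(x)=d\Pr(|X|>x)$, so that $N(M)\simeq1$ and $N(\tau)\simeq m\omega$. Call an entry a *spike* if its modulus exceeds $\tau$, and let $J_i$ be the set of columns with a spike in row $i$.

The expected number of columns with two spikes is $O(m^4\omega^2/d)$. This tends to zero because $d\ge M^{8-o(1)}\ge m^4n^{4\varepsilon-o(1)}$. Thus the sets $J_i$ are disjoint with high probability. With $\tau$ held fixed, all estimates below remain valid if $m$ is reduced by a constant.

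### C.2 The dual problem

**Lemma 6.** With probability at least $1-e^{-m}$, every $\lambda\in\mathbb R^m$ that satisfies $|a_j\cdot\lambda|\le1$ for all $j\in\bigcup_iJ_i$ also satisfies
$$\sum_i(M|\lambda_i|)^6\le Cm\log n,\qquad\|\lambda\|_2\le\frac{C\sqrt{m\log n}}M,\qquad\tau\|\lambda\|_\infty=O_*(1).$$

*Proof.* The sets $\{a:\|a\|_\infty>\tau,\ |a\cdot\lambda|>1\}$ form a class of VC dimension $O(m)$. By the $\varepsilon$-net theorem, each set that contains no column has measure at most $Cm\log n/d$.

If $|a_i\lambda_i|>1$, then at least one of the two signs of $a_i$ gives $|a\cdot\lambda|>1$. By symmetry, the measure of the set is therefore at least half the probability that $|a_i|>\max(\tau,1/|\lambda_i|)$ for some $i$. Independence of the coordinates gives
$$\sum_iN\big(\max(\tau,1/|\lambda_i|)\big)\le Cm\log n.$$
Since $N(\tau)\simeq m\omega$, each maximum equals $1/|\lambda_i|$. Potter's bounds give the first and third claims. Hölder's inequality gives the second. ∎

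On this event the spike columns span $\mathbb R^m$, so $(\mathrm P_m)$ is feasible. Its dual maximizes $\min_{w\in[r_0/2,2r_0]}[w+\lambda\cdot b(w)]$ over $\lambda\ge0$ with $\|A^\top\lambda\|_\infty\le1$. A dual optimum $\lambda$ therefore satisfies
$$\begin{aligned}w+\|u\|_1&\ge V+\textstyle\sum_j(1-|a_j\cdot\lambda|)|u_j|&&\text{for every feasible }(w,u),\\ V&\le w+\|u\|_1+\lambda\cdot(b(w)-Au)&&\text{for all }u\text{ and all }w\in[r_0/2,2r_0].\end{aligned}\tag{7}$$

**Lemma 7.** There is $\eta=O_*(1)$ such that, with probability at least $1-e^{-n^c}$, some dual optimum satisfies $|a_j\cdot\lambda|\le\eta$ on every column without a spike. Every solution then vanishes on those columns.

*Proof.* Choose a dual optimum $\lambda$ of the problem that uses only spike columns. Given those columns, the remaining ones have independent symmetric entries of variance at most one, bounded by $\tau$. By Lemma 6, both $\|\lambda\|_2$ and $\tau\|\lambda\|_\infty$ are $O_*(1)$. Bernstein's inequality and a union bound give the stated estimate. Thus $\lambda$ is also dual optimal for $(\mathrm P_m)$, and the last claim follows from (7). ∎

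### C.3 Leaving out one example

Let $V_i$ be the value of the problem without row $i$. Choose a solution $(w^{(i)},u^{(i)})$ as a function of the other rows, using $(r_0,0)$ if there is none. The leave-one-out loss is
$$\ell_i=\big(b_i(w^{(i)})-a^i\cdot u^{(i)}\big)_+.$$

Suppose the sets $J_i$ are disjoint. Once row $i$ is deleted, the columns in $J_i$ have no spike, so Lemma 7 applies to them. The point $(\hat w,\hat u)$ is feasible for this smaller problem, and the first line of (7) gives $V\ge V_i+(1-\eta)\|\hat u_{J_i}\|_1$.

Now let $\lambda$ be a dual optimum of $(\mathrm P_m)$. The second line of (7), evaluated at $(w^{(i)},u^{(i)})$, gives $V\le V_i+\lambda_i\ell_i$. Together,
$$(1-\eta)\,\|\hat u_{J_i}\|_1\le\lambda_i\ell_i.\tag{8}$$

**Lemma 8.** We have
$$\|\hat u\|_2=O_*(1),\qquad\sum_i(a^i\cdot u^{(i)})^6=o(m),\qquad\|\hat u\|_6^6=O(m^2\log n/M^6).$$

*Proof.* Let $\mathcal C_m$ be the event that the sets $J_i$ are disjoint and $\max_i|r_0T_i|\le n$. It has probability tending to one, and it is preserved by deleting rows.

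Let $S_m$ be the largest value of $\|\hat u\|_2$ among solutions, capped at $n^2$. Set $S_m=n^2$ if the problem is infeasible. Define $s_m=\mathbb E[S_m^6\mathbf 1_{\mathcal C_m}]$.

Lemmas 6 and 7 hold for $A$ and all its one-row deletions, except with probability $O(me^{-n^c})$. When they and $\mathcal C_m$ hold, duality bounds all these optimal values by $n^2$, so the caps are inactive. By (8) and Hölder's inequality,
$$S_m^6\le C\Big(\sum_i\lambda_i^2\ell_i^2\Big)^3\le Cm\sum_i\lambda_i^6\sum_i\ell_i^6\le\frac{Cm^2\log n}{M^6}\sum_i\ell_i^6.$$

We have $\ell_i\le1+2|r_0T_i|+|a^i\cdot u^{(i)}|$. Consider the event that the other rows satisfy $\mathcal C_{m-1}$ and $\|u^{(i)}\|_2\le n^2$. Row $i$ is independent of this event and of $u^{(i)}$. By Rosenthal's inequality, the sixth moment of $a^i\cdot u^{(i)}$ on this event is at most $Cs_{m-1}$. Therefore
$$s_m\le\frac{Cm^3\log n}{M^6}(1+s_{m-1})+O(n^{13}e^{-n^c})\le n^{-2\varepsilon}(1+s_{m-1}).$$

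Iterate this inequality $\lceil7/\varepsilon\rceil+1$ times, starting from the trivial bound $n^{12}$. We get $s_m+s_{m-1}=O(n^{-2\varepsilon})$, and Markov's inequality proves the first two claims. In particular, $\sum_i\ell_i^6=O(m)$. The third claim follows from (8), which gives $\|\hat u\|_6^6\le C\sum_i\lambda_i^6\sum_i\ell_i^6$. ∎

### C.4 Identifying the solution

*Proof of Proposition 2.* Let $M_i\ge M_i'$ be the two largest moduli in row $i$. Let $j(i)$ be a column attaining $M_i$, and put $\gamma_i=M/M_i$.

For $1\le x\le\log n$, Potter's bounds give $\Pr(\gamma_i>x)\le e^{-N(M/x)}\le e^{-cx^6}$. Thus, with high probability, all $\gamma_i$ are at most $\log n$ and all $M_i$ exceed $\tau$. By Fact 1, the $j$th moment of $\min(\gamma_i,\log n)$ tends to $\mathbb EE_1^{j/\alpha}=\Gamma_j$. These variables are independent of the $T_i$.

*Step 1: the optimal value.* For fixed $w=\varrho r_0$ with $\varrho\in[1/2,2]$, define
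$$\Phi(w)=\min\{\|u\|_1:Au\ge b(w)\}=\max\{\lambda\cdot b(w):\lambda\ge0,\ \|A^\top\lambda\|_\infty\le1\}.$$

Let $\lambda_i^w=\mathbf 1\{b_i(w)>0\}/M_i$. Both $\|\lambda^w\|_2$ and $\tau\|\lambda^w\|_\infty$ are $O_*(1)$. Given the positions and values of the spikes, the other entries are independent and symmetric. After enlarging $\eta=O_*(1)$ if needed, Bernstein's inequality shows that they contribute at most $\eta$ to each $|a_j\cdot\lambda^w|$. In particular,
$$|a_j\cdot\lambda^w|\le|A_{ij}|/M_i+\eta\qquad(j\in J_i),\tag{9}$$
and $\lambda^w/(1+\eta)$ is dual feasible.

Conversely, every dual feasible $\lambda$ satisfies
$$\lambda_iM_i\le1+\Big|\sum_{i'\ne i}A_{i'j(i)}\lambda_{i'}\Big|.$$
Under the same conditioning, Latała's bound shows that the matrix in this sum has operator norm $O(\sqrt m)$. Put $e_i=(M\lambda_i-\gamma_i)_+$. Then $\sum_ie_i^2=O(m\|\lambda\|_2^2\log^2n)$. Lemma 6 and the Cauchy–Schwarz inequality give
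$$\sum_ie_i^2=O_*(m),\qquad\sum_ie_i^4\le\Big(\sum_ie_i^2\sum_ie_i^6\Big)^{1/2}=O_*(m).\tag{10}$$

These two bounds on the dual, followed by the law of large numbers, yield
$$M\Phi(w)=\sum_i\gamma_i\,b_i(w)_++o(m)=n\Gamma_1\,\mathbb E(1-wT)_++o(m).$$
Here the expectation uses the original, unconditioned law of $T$.

For clean labels, this says $w+\Phi(w)=r_0(\varrho+1/\varrho+o(1))$. For noisy labels, $w$ is negligible compared with $n/M$, and the limiting objective is the hinge risk. In both cases the limit has the unique minimizer $\varrho=1$. Pointwise convergence of convex functions is locally uniform. Writing $\bar x_i=\gamma_i\,b_i(r_0)_+$, we conclude that
$$\hat w\simeq r_0,\qquad M\|\hat u\|_1=\sum_i\bar x_i+o(m).\tag{11}$$

*Step 2: the weight given to each example.* Let $x_i=M\|\hat u_{J_i}\|_1$. By (8),
$$(1-\eta)x_i\le(\gamma_i+e_i)\Big(b_i(r_0)_++|w^{(i)}-r_0||T_i|+|a^i\cdot u^{(i)}|\Big).$$
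Step 1 also applies with $m-1$ rows, so bounded convergence gives $\mathbb E|w^{(i)}/r_0-1|^4\to0$. As $w^{(i)}$ is independent of $T_i$, we have $\sum_i|w^{(i)}-r_0|^4T_i^4=o(m)$. The sums of $\gamma_i^4$ and of $b_i(r_0)_+^4$ are $O(m)$. Lemma 8, equation (10) and Cauchy–Schwarz now give
$$\sum_i(x_i-\bar x_i)_+^2=o(m).\tag{12}$$

*Step 3: the weight lies on the largest feature.* Write $x_i=x_i^{\rm top}+x_i^{\rm rest}$, where $x_i^{\rm top}=M|\hat u_{j(i)}|$. Feasibility and (11) give
$$\lambda^{r_0}\cdot A\hat u\ge\lambda^{r_0}\cdot b(\hat w)=\|\hat u\|_1-o(m/M).$$
Comparing with (9), we obtain $\sum_i(1-M_i'/M_i)\,x_i^{\rm rest}=o(m)$.

By Fact 1, the ratio $M_i'/M_i$ converges in law to the $(1/\alpha)$th power of a uniform variable. For fixed $\nu>0$, at most $C\nu m$ rows therefore have $1-M_i'/M_i<\nu$, with high probability. Since $\sum_ix_i^2=O(m)$, these rows contribute $O(\sqrt\nu\,m)$ to $\sum_ix_i^{\rm rest}$. The other rows contribute $o(m)$. Letting $\nu\to0$ gives $\sum_ix_i^{\rm rest}=o(m)$.

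Together with (11) and (12), this implies $\sum_i(\bar x_i-x_i^{\rm top})_+=o(m)$. Each summand is at most $\bar x_i$, and $\sum_i\bar x_i^3=O(m)$. By Cauchy–Schwarz, the sum of their squares is also $o(m)$. Using (12) once more,
$$\sum_i(x_i^{\rm top}-\bar x_i)^2+\sum_i(x_i^{\rm rest})^2=o(m).$$
Finally, $\sum_i\bar x_i^2\simeq n\Gamma_2\mathbb E(1-r_0T)_+^2\asymp m$ and $\max_i\bar x_i=o(\sqrt m)$. This proves the proposition for the solutions of $(\mathrm P_m)$.

*Step 4: restoring the original problem.* By (11), all these solutions lie in the interior of the interval for $w$. By convexity, removing that interval and restoring the cost $|w|$ does not change the solution set. This completes the noisy case.

For clean labels, we must restore the rows outside $I$. They satisfy $b_i(\hat w)\le-r_0T_i/4<-1$. Choose one solution of $(\mathrm P_m)$ as a function of the rows in $I$. By the Fuk–Nagaev inequality, the conditional probability that it violates another row is at most
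$$C\|\hat u\|_6^6\sum_{i\notin I}(r_0T_i)^{-6}+2ne^{-c/\|\hat u\|_2^2}.$$
Since $T$ has a bounded density, the sum is $O(n/r_0)=O(m)$. By Lemma 8, the whole expression is $O(m^3\log n/M^6)+o(1)=o(1)$.

Thus (1) and the reduced problem have the same value with high probability. Every solution of (1) is then a solution of $(\mathrm P_m)$. ∎

*Proof of Theorem 3.* Apply Lemma 6 to all $m=n$ rows. It shows that (1) is feasible and that every dual feasible $\lambda$ satisfies
$$\Big|\sum_i\lambda_iT_i\Big|\le\|\lambda\|_2\Big(\sum_iT_i^2\Big)^{1/2}=O\Big(\frac{n\sqrt{\log n}}M\Big)=o(1).$$
The dual constraint associated with $w$ is $|\sum_i\lambda_iT_i|\le1$. It is slack, so complementary slackness gives $\hat w=0$. The prediction is then independent of the clean label, which is a fair sign. ∎
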